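# Conditional Gradient Methods via Inscribed Balls: Tight Linear Minimization Complexity for Non-convex Problems over Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional gradient methods reach Frank-Wolfe gap $\epsilon$ on a smooth non-convex problem with $O(\epsilon^{-2})$ linear minimizations. We determine the optimal exponent for curved domains. Suppose the domain contains a known ball, is uniformly convex of power $q\in[2,\infty)$, and is smooth of power $p\in[1,2]$, where $p=1$ means no smoothness. For fixed problem constants and unrestricted dimension, the optimal number of linear minimizations is $\Theta(\epsilon^{-(2-p/q)})$. This is $\Theta(\epsilon^{-3/2})$ on strongly convex sets, and $\Theta(\epsilon^{-1})$ on those that are also smooth. No lower bound on the gradient is assumed. Our method, IB-FW, takes its steps inside an inscribed ball and calls the linear oracle only when these steps stall. Combined with SPIDER, it keeps the finite-sum and stochastic gradient complexities of SPIDER-FW, with high probability and up to a logarithm. The lower bound holds for all randomized algorithms with any prescribed budget of gradient calls.

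## 1. Introduction

We consider the problem

$$
\min_{x\in\Omega}\ F(x):=\begin{cases}\mathbb E_\xi f(x,\xi)&\text{(expectation)}\\ \frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)}\end{cases}\tag{1}
$$

where $\Omega\subset\mathbb R^d$ is convex and compact, and $F$ is smooth but possibly non-convex. The batch setting is the case of exact gradients. We access $\Omega$ through its linear minimization oracle,

$$
\mathrm{lmo}(v)\in\arg\min_{x\in\Omega}\langle v,x\rangle .
$$

A projection-free method therefore has two costs: gradients and lmo calls. Variance reduction has lowered the first considerably. SPIDER-FW (Yurtsever et al., 2019) needs $O(\epsilon^{-3})$ stochastic gradients, or $O(\sqrt n\,\epsilon^{-2})$ component gradients. The second cost has stayed at the $O(\epsilon^{-2})$ of the classical Frank-Wolfe (FW) method.

For convex objectives, conditional gradient sliding (CGS) separates the two costs by skipping gradient evaluations (Lan & Zhou, 2016). Yurtsever et al. (2019) found no such gain for non-convex objectives, and asked whether CGS can improve on FW there.

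We show that on curved domains the two costs do separate, in the opposite direction: most *lmo calls* can be skipped. We also determine how many must remain. Assume that $\Omega$ contains a known ball, and let $q\in[2,\infty)$ and $p\in[1,2]$ be its powers of uniform convexity and smoothness, as defined in Section 3. With all problem constants fixed, our results are the following.

- **Upper bound.** Inscribed-ball Frank-Wolfe (IB-FW) reaches FW-gap $\epsilon$ with $O(\epsilon^{-2})$ gradients and $O(\epsilon^{-(2-p/q)})$ lmo calls. The constants depend on the shape of $\Omega$, but not otherwise on $d$.
- **Stochastic problems.** Under averaged smoothness, SPIDER-IB-FW has the same lmo count with high probability. It uses $\tilde O(n+\sqrt n\,\epsilon^{-2})$ component gradients or, under bounded variance, $\tilde O(\epsilon^{-3})$ stochastic gradients.
- **Lower bound.** In high dimension, every randomized algorithm needs $\Omega(\epsilon^{-(2-p/q)})$ lmo calls. This holds for any budget of gradient calls, in a dimension that grows only logarithmically with that budget.

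To our knowledge, no dimension-free bound below $\epsilon^{-2}$ was known for general smooth objectives on these sets, unless the gradient is bounded away from zero.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithms and their guarantees, and Section 5 gives the lower bounds. Section 6 compares the resulting complexities and Section 7 concludes. The proofs are in the appendices.

**Notation.** Norms are Euclidean, $B(w,\rho)$ is the closed ball with center $w$ and radius $\rho$, and $(t)_+=\max\{t,0\}$. The notation $\tilde O$ hides a logarithm.

## 2. Related Works

**Non-convex Frank-Wolfe.** The method is due to Frank & Wolfe (1956). Lacoste-Julien (2016) proved that it reaches FW-gap $\epsilon$ in $O(\epsilon^{-2})$ iterations. The stochastic variants of Reddi et al. (2016) and Yurtsever et al. (2019) have this same lmo complexity. Lazy variants reuse earlier oracle answers (Braun et al., 2017), without improving the worst-case order.

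**Curved domains.** FW is faster on strongly convex sets when the gradient is bounded away from zero (Levitin & Polyak, 1966), and when the objective is strongly convex (Garber & Hazan, 2015). Kerdreux et al. (2021) extend such results to uniformly convex sets. For non-convex objectives, Rector-Brooks et al. (2019) obtain an $O(1/k)$ rate after a random perturbation of the objective. The perturbation supplies a lower bound on the gradient, which depends on the dimension.

For convex objectives, recent lower bounds on strongly convex sets are due to Halbey et al. (2026), Grimmer & Liu (2026) and Pokutta (2026a). The preprint arXiv:2612.16902 obtains an optimal $T^{-4}$ rate on such sets, using approximate projections. Pokutta (2026b) shows that smoothness of the set alone does not accelerate linear-oracle methods, and runs sliding on a decomposition of a smooth set into a convex set and a ball. Our inscribed balls can be viewed as a variable-radius version of that decomposition.

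**Techniques.** We use the second-order cone barrier of Nesterov & Nemirovskii (1994). FW steps on barriers are studied by Zhao & Freund (2023). Our gradient estimator is SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018), boosted by the median device of Nemirovski & Yudin (1983); see also Hsu & Sabato (2016).

Our lower bound uses a gated chain and random hidden directions, as in Carmon et al. (2020). It alternates between two oracles, as in Arjevani & Shamir (2015) and Woodworth & Srebro (2016). The new ingredients are the hidden uniformly convex body, and an objective whose gap stays large at every feasible point until the chain is completed.

## 3. Preliminaries

**The measure of non-stationarity.** The FW-gap is

$$
\mathcal G(x)=\max_{s\in\Omega}\ \langle\nabla F(x),x-s\rangle .
$$

An *$\epsilon$-solution* is a point $x\in\Omega$ with $\mathcal G(x)\le\epsilon$.

**Oracle models.** Besides the lmo, we use three gradient oracles. The first-order oracle (fo) returns $F(x)$ and $\nabla F(x)$. The incremental oracle (ifo) returns $\nabla f_i(x)$. The stochastic oracle (sfo) returns $\nabla f(x,\xi)$, and one sample $\xi$ may be used at two points.

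**Assumptions (domain).** We know an upper bound $D$ on the diameter of $\Omega$. For every unit vector $u$, with $s=\mathrm{lmo}(u)$, we assume:

- **(D1)** $\Omega$ contains a known ball. After a translation, $B(0,r)\subset\Omega$.
- **(D2)** Every $x\in\Omega$ satisfies $\langle u,x-s\rangle\ge\alpha\|x-s\|^q$.
- **(D3)** If $p>1$, every $x$ with $\langle u,x-s\rangle\ge\beta\|x-s\|^p$ belongs to $\Omega$. If $p=1$, nothing is assumed.

Here $1\le p\le2\le q<\infty$. Condition (D2) is the scaling inequality satisfied by uniformly convex sets (Kerdreux et al., 2021), and $q=2$ covers strongly convex sets. Condition (D3) with $p=2$ says that a ball of fixed radius rolls inside $\Omega$. We call $p$, $q$, $r/D$, $\alpha D^{q-1}$ and $\beta D^{p-1}$ the *shape constants*.

Ellipsoids have $(p,q)=(2,2)$. Finite intersections of ellipsoids with nonempty interior have $(p,q)=(1,2)$. The $\ell_s$ ball has $(p,q)=(s,2)$ for $1<s\le2$ and $(2,s)$ for $s\ge2$, with shape constants that depend on $d$.

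**Assumptions (non-convex).** The gradient $\nabla F$ is $L$-Lipschitz on $\Omega$, and $F(0)-\min_\Omega F\le\mathcal E$. We take $0<\epsilon\le LD^2$ and write

$$
\bar{\mathcal E}=\mathcal E+\epsilon\ln(D/r),\qquad N=1+800\,LD^2\bar{\mathcal E}/\epsilon^2 .
$$

**Assumptions (finite-sum).** For a uniformly random index $i$ and all $x,y\in\Omega$,

$$
\mathbb E\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .
$$

**Assumptions (expectation).** The same bound holds for $\nabla f(\cdot,\xi)$. In addition, $\nabla f(x,\xi)$ has mean $\nabla F(x)$ and variance at most $\sigma^2$ for every $x\in\Omega$.

## 4. Inscribed-Ball Frank-Wolfe

IB-FW maintains an iterate $x$ and a ball $B(w,\rho)\subset\Omega$ containing $x$ in its interior. It decreases the potential

$$
V(x,w,\rho)=F(x)-\lambda\ln\Sigma(x,w,\rho),\qquad \Sigma(x,w,\rho)=\rho^2-\|x-w\|^2 .\tag{2}
$$

Steps inside the ball need no lmo call. When they stall, the method calls the lmo and takes the better of two moves. The *joint move* is an FW step applied to the iterate and the ball together. The *ball move* leaves the iterate in place, and shifts the ball toward another inscribed ball that lies near the lmo answer.

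---

**Algorithm 1** Inscribed-Ball Frank-Wolfe (IB-FW)

**Set** $\lambda=\epsilon/20$, $\ \eta=\lambda/D$, $\ (x,w,\rho)=(0,0,r)$.

**Repeat:**

1. Obtain an estimate $v$ of $\nabla F(x)$.
2. Compute $\bar x=\arg\min_{y:\,\|y-w\|<\rho}\ \langle v,y\rangle+L\|y-x\|^2-\lambda\ln\Sigma(y,w,\rho)$.
3. If $\|\bar x-x\|>\eta/L$, set $x=\bar x$ and go to step 1.
4. Compute $\bar v=v+2L(\bar x-x)$, $\ s=\mathrm{lmo}(\bar v)$ and $G=\langle\bar v,\bar x-s\rangle$. If $G\le16\lambda$, **return** $\bar x$.
5. *Joint move.* Let $\tau_J=\min\{\tfrac12,\ G/(2L\|s-\bar x\|^2)\}$ and $\delta_J=\tau_JG/4$.
6. *Ball move.* Let $(w',\rho')=\mathrm{Cap}\big(s,\ \bar v/\|\bar v\|,\ G/(4\|\bar v\|)\big)$ and $(w_\tau,\rho_\tau)=(1-\tau)(w,\rho)+\tau(w',\rho')$. Let $\tau_B$ maximize $\Sigma(\bar x,w_\tau,\rho_\tau)$ over $[0,1]$, and let
$$\delta_B=\lambda\ln\big(\Sigma(\bar x,w_{\tau_B},\rho_{\tau_B})/\Sigma(\bar x,w,\rho)\big).$$
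7. If $\delta_J\ge\delta_B$, set $(x,w,\rho)=(1-\tau_J)(\bar x,w,\rho)+\tau_J(s,s,0)$. Otherwise set $(x,w,\rho)=(\bar x,w_{\tau_B},\rho_{\tau_B})$.

**function** $\mathrm{Cap}(s,u,h)$

- The first candidate is $\big((1-h/D)s,\ rh/D\big)$.
- If $p>1$, the second candidate is $(s+cu,\ c-h)$, where $c=\frac12\beta^{-2/p}h^{2/p-1}$.
- Return the candidate with the larger radius.

---

The point $\bar x$ lies on the segment from $w$ to $x-v/(2L)$, so step 2 is a scalar cubic equation. Step 6 maximizes a scalar quadratic. Apart from oracle calls, an iteration therefore costs $O(d)$ operations and these scalar solves. The method uses neither $\alpha$ nor $q$.

The exponent comes from balancing the two moves. Let $H$ be the height of $\bar x$ above the supporting hyperplane at $s$. The joint move gains about $\epsilon^2/H^{2/q}$, and the ball move gains about $\epsilon H^{2/p-2/q}$, both capped at order $\epsilon$. The better of the two is smallest at $H\approx\epsilon^{p/2}$, where it is $\epsilon^{2-p/q}$.

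### IB-FW: Non-convex batch

**Theorem 1.** *Suppose that the domain and non-convex assumptions of Section 3 hold, and that every estimate satisfies $\|v-\nabla F(x)\|\le\eta$. Then IB-FW returns an $\epsilon$-solution within $N$ iterations, and*

$$
\#(\mathrm{lmo})\le1+C\,\frac{\bar{\mathcal E}}{\epsilon}\left(\frac{LD^2}{\epsilon}\right)^{1-p/q},\tag{3}
$$

*where $C$ depends only on the shape constants.*

**Corollary 1.** *With exact gradients and fixed problem constants, IB-FW has $\#(\mathrm{fo})=O(\epsilon^{-2})$ and $\#(\mathrm{lmo})=O(\epsilon^{-(2-p/q)})$.*

### SPIDER-IB-FW: Non-convex finite-sum

SPIDER-IB-FW is Algorithm 1 with step 1 supplied by Algorithm 2. Write $x^k$ for the iterate at the start of iteration $k$, and fix a failure probability $\delta\in(0,1)$.

---

**Algorithm 2** Gradient estimate at iteration $k$

**Parameters:** $Q$, $\ S=\lceil\sqrt Q\rceil$, $\ m=\lceil\log_2(N/\delta)\rceil$.

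1. If $k>1$, add $L^2\|x^k-x^{k-1}\|^2/S$ to the counter $U$.
2. If $k=1$ or $U>\eta^2/270$, *reset*: set $U=0$, and compute $v_1,\dots,v_m$ at $x^k$, each from its own batch of size $Q$.
3. Otherwise, for each $i$, draw a fresh batch $\mathcal S$ of $S$ iid samples and add $\nabla f_{\mathcal S}(x^k)-\nabla f_{\mathcal S}(x^{k-1})$ to $v_i$.
4. Return a $v_i$ that minimizes the radius needed for a ball around it to contain more than half of $v_1,\dots,v_m$.

---

Here $\nabla f_{\mathcal S}$ is the average gradient over the batch. For finite sums we take $Q=n$ and use the full gradient at each reset.

**Theorem 2.** *Suppose that the domain, non-convex and finite-sum assumptions hold. With probability at least $1-\delta$, SPIDER-IB-FW returns an $\epsilon$-solution, satisfies (3), and has*

$$
\#(\mathrm{ifo})=O\big((n+\sqrt n\,N)\ln(2N/\delta)\big).
$$

### SPIDER-IB-FW: Non-convex expectation minimization

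We take $Q=\max\{1,\lceil270\sigma^2/\eta^2\rceil\}$ and use independent iid batches at each reset.

**Theorem 3.** *Suppose that the domain, non-convex and expectation assumptions hold. With probability at least $1-\delta$, SPIDER-IB-FW returns an $\epsilon$-solution, satisfies (3), and has*

$$
\#(\mathrm{sfo})=O\left(\Big(\frac{\sigma^2D^2}{\epsilon^2}+\Big(1+\frac{\sigma D}{\epsilon}\Big)N\Big)\ln(2N/\delta)\right).
$$

## 5. Lower Bounds

An algorithm in this section may be adaptive and randomized, and has unlimited computation. It knows all constants of Section 3 and accesses the instance through the fo and the lmo. It may query the fo anywhere in $B(0,D)$, including at infeasible points.

### Linear minimization oracle

**Theorem 4.** *Fix $1\le p\le2\le q<\infty$, and let $r=1/10$ and $D=5$. There are positive constants $\alpha,\beta,L,\mathcal E,c,\epsilon_0$, depending only on $p$ and $q$, with the following property.*

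*For every $\epsilon\le\epsilon_0$ and every $M\ge2$, there is a distribution on instances $(F,\Omega)$ that satisfy the domain and non-convex assumptions, in dimension $d\le\mathrm{poly}(1/\epsilon)\ln M$. Any algorithm that makes at most $M$ fo calls and at most*

$$
c\,\epsilon^{-(2-p/q)}
$$

*lmo calls returns an $\epsilon$-solution with probability at most $1/10$.*

The hard instance has $T\asymp\epsilon^{-(2-p/q)}$ stages, with two hidden vectors $u_j,v_j$ in stage $j$. The gradient reveals $u_j$ but not $v_j$. The lmo reveals $v_j$, but only once $u_j$ is known. Stage $j+1$ opens when the iterate has moved along $v_j$. Hence one lmo call completes at most one stage.

The difficulty is that a uniformly convex body has a large interior, where an algorithm can move without calling the lmo. Such moves must not cancel the descent direction of the current stage. Lemma 9 rules this out at every feasible point.

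**Corollary 2.** *For the problem constants of Theorem 4 and unrestricted dimension, the optimal lmo complexity of finding an $\epsilon$-solution is $\Theta(\epsilon^{-(2-p/q)})$.*

The lower bound also applies to the finite-sum and expectation templates, since both include exact gradients.

### First-order oracle

The following adaptation of the argument of Carmon et al. (2020) shows that the saving is specific to the lmo.

**Proposition 1.** *Let $\Omega$ be the Euclidean unit ball, and let $L$ and $\mathcal E$ be sufficiently large absolute constants. In dimension $\mathrm{poly}(1/\epsilon)$, finding an $\epsilon$-solution with probability more than $1/10$ requires $\Omega(\epsilon^{-2})$ fo calls in the worst case.*

The unit ball satisfies (D1)–(D3) for all $p$ and $q$. Thus both exponents of Corollary 1 are optimal. Moreover, a method that calls the lmo after every gradient cannot improve on $\epsilon^{-2}$ lmo calls, even on a ball.

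## 6. Comparison

Table 1 lists the dependence on $\epsilon$ and $n$. The earlier methods apply to every compact convex set, whereas the last four rows require (D1)–(D3).

**Table 1.** Complexity of reaching FW-gap $\epsilon$ for non-convex objectives. In the last four rows, the lmo count is optimal by Theorem 4, and the ifo and sfo counts are those of SPIDER-IB-FW.

| Method and domain | fo | ifo | sfo | lmo |
|---|---|---|---|---|
| FW | $O(\epsilon^{-2})$ | $O(n\epsilon^{-2})$ | – | $O(\epsilon^{-2})$ |
| SVFW (Reddi et al.) | – | $O(n+n^{2/3}\epsilon^{-2})$ | $O(\epsilon^{-10/3})$ | $O(\epsilon^{-2})$ |
| SPIDER-FW, SPIDER-CGS | – | $O(n+\sqrt n\,\epsilon^{-2})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| **IB-FW**, general $(p,q)$ | $O(\epsilon^{-2})$ | $\tilde O(n+\sqrt n\,\epsilon^{-2})$ | $\tilde O(\epsilon^{-3})$ | $\Theta(\epsilon^{-(2-p/q)})$ |
| uniformly convex, $p=1$ | same | same | same | $\Theta(\epsilon^{-(2-1/q)})$ |
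| strongly convex, $p=1$ | same | same | same | $\Theta(\epsilon^{-3/2})$ |
| strongly convex, $p=2$ | same | same | same | $\Theta(\epsilon^{-1})$ |

If $\|\nabla F\|$ is bounded below by a constant, (D2) gives plain FW the bound $O(\epsilon^{-(2-2/q)})$. Theorem 1 shows that this assumption can be dropped when $p=2$. Theorem 4 shows that it cannot be dropped when $p<2$, for any algorithm.

Smoothness of the domain helps only together with curvature. As $q\to\infty$, the optimal exponent tends to $2$ for every $p$.

## 7. Concluding Remarks

We determined the optimal lmo exponent, $2-p/q$, for smooth non-convex problems over uniformly convex sets. One method attains it in the batch, finite-sum and expectation settings.

The bounds match in $\epsilon$, but we do not claim that they match in the shape constants. The method gives no asymptotic gain on domains with flat faces, such as polytopes or the nuclear-norm ball. Theorem 4 hides both the objective and the domain, and the optimal exponent for a fully known objective remains open.

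---

## A. Preliminaries

We collect three standard facts. For a differentiable convex function $g$, write

$$
B_g(\hat x,x)=g(\hat x)-g(x)-\langle\nabla g(x),\hat x-x\rangle .
$$

**Lemma 1.** *For $p\in(1,2]$, we have $B_{\|\cdot\|^p}(\hat x,x)\le2\|\hat x-x\|^p$. For $q\ge2$, we have $B_{\|\cdot\|^q}(\hat x,x)\ge c_q\|\hat x-x\|^q$, where $c_q>0$ depends only on $q$.*

**Lemma 2.** *Let $P$ be the projection onto a closed convex set. The function $g(x)=\frac12\|x\|^2-\frac12\|x-Px\|^2$ is convex, with $\nabla g=P$. Moreover,*

$$
B_g(\hat x,x)\ge\tfrac12\|P\hat x-Px\|^2,\qquad \langle P\hat x-Px,\hat x-x\rangle\ge\|P\hat x-Px\|^2 .
$$

**Lemma 3.** *If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $x\neq0$ is fixed, then $\Pr(|\langle u,x\rangle|\ge t\|x\|)\le2e^{-kt^2/2}$.*

## B. Proofs for IB-FW

**Lemma 4.** *Let $u$ be a unit vector, $s=\mathrm{lmo}(u)$ and $0<h\le D$. The pair $(w',\rho')=\mathrm{Cap}(s,u,h)$ satisfies*

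$$
B(w',\rho')\subset\Omega,\qquad\langle u,w'-\rho'u-s\rangle\le h,\qquad\rho'\ge rh/D .
$$

*If $p>1$, then also $\rho'\ge rc/(2D)$, where $c=\frac12\beta^{-2/p}h^{2/p-1}$.*

*Proof.* The first candidate is a convex combination of $\{s\}$ and $B(0,r)$, so it is inscribed. It satisfies $\langle u,w'-\rho'u-s\rangle=(h/D)(-\langle u,s\rangle-r)\le h$.

The second candidate can be selected only if $c>h$, and it satisfies $\langle u,w'-\rho'u-s\rangle=h$. Let $s+y$ be a point of this ball, and let $t=\langle u,y\rangle\ge h$. From $\|y-cu\|\le c$ we get $\|y\|^2\le2ct$. Hence

$$
\beta\|y\|^p\le\beta(2ct)^{p/2}=h^{1-p/2}t^{p/2}\le t,
$$

and $s+y\in\Omega$ by (D3).

Finally, if $c\ge2h$, the second radius is at least $c/2$. Otherwise the first radius is at least $rc/(2D)$. ∎

Convex combinations of inscribed balls are inscribed. The joint move multiplies $\Sigma$ by $(1-\tau_J)^2$, and the ball move does not decrease $\Sigma$. So $B(w,\rho)\subset\Omega$ and $\|x-w\|<\rho$ hold throughout, whatever the estimates $v$ are.

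**Lemma 5.** *Suppose $\|v-\nabla F(x)\|\le\eta$, and let $x^+$ be the next iterate.*

1. *If the iteration ends at step 3, then $V$ decreases by at least $\frac L2\|x^+-x\|^2\ge\eta^2/(2L)$.*
2. *If it returns at step 4, then $\mathcal G(\bar x)\le\epsilon$.*
3. *Otherwise, let $\delta^*=\max\{\delta_J,\delta_B\}$. Then $\delta^*\ge2\eta^2/L$, and $V$ decreases by at least $\frac78\delta^*\ge\frac L6\|x^+-x\|^2$.*

*Proof.* The objective in step 2 is $2L$-strongly convex. Comparing its values at $\bar x$ and $x$, and using smoothness of $F$, gives

$$
V(\bar x,w,\rho)-V(x,w,\rho)\le\eta\|\bar x-x\|-\tfrac32L\|\bar x-x\|^2 .\tag{B.1}
$$

This proves part 1. It also shows that the left side is always at most $\eta^2/(4L)$.

If step 4 is reached, then

$$
\|\nabla F(\bar x)-\bar v\|\le\eta+3L\|\bar x-x\|\le4\eta .
$$

Thus $\mathcal G(\bar x)\le G+4\lambda$, which proves part 2.

Now suppose $G>16\lambda$. We have $-2\ln(1-\tau)\le3\tau$ on $[0,\frac12]$. So, starting from $\bar x$, the joint move changes $V$ by at most

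$$
-\tau_J(G-4\lambda)+\tfrac L2\tau_J^2\|s-\bar x\|^2+3\lambda\tau_J\le-\tau_J\big(\tfrac34G-7\lambda\big)\le-\delta_J .
$$

The ball move changes $V$ by exactly $-\delta_B$. Furthermore,

$$
\delta_J\ge2\lambda\min\Big\{1,\ \frac{\lambda}{L\|s-\bar x\|^2}\Big\}\ge\frac{2\eta^2}{L},\tag{B.2}
$$

because $\lambda\le LD^2$. The total decrease is therefore at least $\delta^*-\eta^2/(4L)\ge\frac78\delta^*$.

For either move, $\frac L2\|x^+-\bar x\|^2\le\delta^*$. Hence $\|x^+-x\|^2\le2\eta^2/L^2+4\delta^*/L\le5\delta^*/L$, and part 3 follows. ∎

The next lemma is the main estimate.

**Lemma 6.** *Suppose $G>16\lambda$. Let $H=G/\|\bar v\|$, $\ \ell=(H/\alpha)^{1/q}$ and $\theta=r/(4D)$. Then $\|s-\bar x\|\le\ell$, and*

$$
\delta_B\ge\frac{\theta\lambda}{512}\min\Big\{1,\ \frac{H\rho'}{\ell^2}\Big\}.\tag{B.3}
$$

*Proof.* Let $u=\bar v/\|\bar v\|$, $\ a=\|\bar x-w\|$, $\ b=\rho-a$, and $\Sigma=\Sigma(\bar x,w,\rho)=b(\rho+a)$. Optimality in step 2 gives

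$$
\bar v=2\lambda(w-\bar x)/\Sigma .
$$

Thus $w=\bar x+au$ and $G=2\lambda aH/\Sigma$. Since $G>16\lambda$ and $\Sigma\ge2ab$,

$$
aH>8\Sigma,\qquad H>16b,\qquad b\rho\le\Sigma\le2b\rho .\tag{B.4}
$$

Consider the lowest points of the two balls in direction $u$,

$$
y=w-\rho u=\bar x-bu,\qquad y'=w'-\rho'u .
$$

Both belong to $\Omega$. Their heights $\langle u,\cdot-s\rangle$ are $H-b$ and a number in $[0,H/4]$, respectively, and the height of $\bar x$ is $H$. By (D2), all three points lie within $\ell$ of $s$. Therefore

$$
\Delta:=\langle u,y-y'\rangle\in[H/2,H],\qquad\|y-y'\|\le2\ell .
$$

Put $e_\tau=bu+\tau(y-y')$, so that $\bar x-w_\tau=e_\tau-\rho_\tau u$. Expanding the square gives

$$
\begin{aligned}
\Sigma(\bar x,w_\tau,\rho_\tau)&=2\rho_\tau\langle u,e_\tau\rangle-\|e_\tau\|^2\\
&=\Sigma+2\tau\,(a\Delta+b\rho'-b\rho)+\tau^2\big(2(\rho'-\rho)\Delta-\|y-y'\|^2\big)\\
&\ge\Sigma+\tau A-\tau^2K ,
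\end{aligned}
$$

where $A=\frac12(aH+b\rho')$ and $K=2\rho H+4\ell^2$. The last step uses $b\rho\le aH/8$, from (B.4).

Lemma 4 with $h=H/4$ gives $\rho'\ge\theta H$. Together with (B.4) and $a+b=\rho$, this yields

$$
A\ge4\Sigma,\qquad A\ge\tfrac\theta2\rho H,\qquad A\ge\tfrac12b\rho' .
$$

Multiplying the second bound by the first gives $A^2\ge2\theta\rho H\Sigma$. Multiplying it by the third gives $A^2\ge\frac\theta8H\rho'\Sigma$.

Now take $\tau=\min\{1,A/(2K)\}$, and use $K\le\max\{4\rho H,8\ell^2\}$:

$$
\frac{\Sigma(\bar x,w_\tau,\rho_\tau)}{\Sigma}-1\ge\min\Big\{\frac A{2\Sigma},\frac{A^2}{4K\Sigma}\Big\}\ge\frac\theta{256}\min\Big\{1,\frac{H\rho'}{\ell^2}\Big\}.
$$

Since $\ln(1+t)\ge t/2$ on $[0,1]$, (B.3) follows. ∎

### Proof for Theorem 1 and Corollary 1

The potential starts at $F(0)-2\lambda\ln r$ and never falls below $\min_\Omega F-2\lambda\ln D$. Its total decrease is therefore at most $\bar{\mathcal E}$.

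By Lemma 5, every non-final iteration decreases $V$ by at least $\eta^2/(2L)$. So the method returns an $\epsilon$-solution within $1+2L\bar{\mathcal E}/\eta^2=N$ iterations. The same lemma gives

$$
\sum_k\|x^{k+1}-x^k\|^2\le6\bar{\mathcal E}/L .\tag{B.5}
$$

It remains to count lmo calls. Rescale so that $D=1$, which replaces $L$ by $LD^2$. Below, $c_1,c_2>0$ depend only on the shape constants.

Consider a non-final lmo call. Lemma 4 gives $H\rho'\ge c_1H^{2/p}$. By (B.2) and Lemma 6,

$$
\delta_J\ge c_2\lambda\min\Big\{1,\ \frac\lambda LH^{-2/q}\Big\},\qquad
\delta_B\ge c_2\lambda\min\big\{1,\ H^{2/p-2/q}\big\}.
$$

If $H\le(\lambda/L)^{p/2}$, we use the first bound. Otherwise we use the second, noting that $2/p\ge2/q$. In both cases,

$$
\delta^*\ge c_2\lambda(\lambda/L)^{1-p/q}.
$$

The iteration decreases $V$ by at least $\frac78\delta^*$, and (3) follows. Corollary 1 is the case $v=\nabla F(x)$. ∎

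## C. Proofs for SPIDER-IB-FW

**Lemma 7.** *Under the finite-sum or expectation assumptions, with probability at least $1-\delta$, Algorithm 2 has error at most $\eta$ in each of the first $\lfloor N\rfloor$ iterations that are executed.*

*Proof.* An *epoch* runs from one reset until just before the next. Fix an epoch, condition on the history before its reset samples, and let $U_0=\eta^2/135$.

Within the epoch, the error $e_i=v_i-\nabla F(x^k)$ is a martingale. Its initial second moment is at most $U_0/2$. The increment at iteration $k$ has conditional second moment at most $L^2\|x^k-x^{k-1}\|^2/S$. The reset rule keeps the sum of these increment bounds at most $U_0/2$.

Consequently,

$$
W_i=1+\frac{\|e_i\|^2+U_0/2-U}{U_0}\ \ge1
$$

is a supermartingale during the epoch, with initial expectation at most $2$. Given the past, the $m$ updates are independent. Hence $\prod_iW_i$ is a nonnegative supermartingale with initial expectation at most $2^m$.

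Suppose that at some time at least half of the errors exceed $\eta/3$. The corresponding $W_i$ are at least $16$, so the product is at least $4^m$. By Ville's maximal inequality, this has probability at most $2^{-m}$. A union bound over the first $\lfloor N\rfloor$ epochs gives failure probability at most $\delta$.

Outside this event, more than half of the $v_i$ lie within $\eta/3$ of $\nabla F(x^k)$. The radius selected in step 4 of Algorithm 2 is then at most $2\eta/3$. The selected ball contains one of these accurate estimates, so its center has error at most $\eta$. ∎

### Proof for Theorems 2 and 3

On the event of Lemma 7, the proof of Theorem 1 applies. It gives correctness, the iteration bound $N$, the bound (3), and (B.5).

Each reset after the first is triggered by steps whose squared lengths sum to more than $S\eta^2/(270L^2)$. These groups of steps are disjoint. By (B.5), there are $1+O(N/S)$ resets. The number of sample gradients is therefore

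$$
O\big(m\,[\,Q(1+N/S)+NS\,]\big)=O\big(m\,(Q+N\sqrt Q)\big).
$$

Substituting the two choices of $Q$ completes the proof. ∎

## D. Proofs for the Lower Bounds

We construct instances on which the gap stays at least $\epsilon/2$, and replace $\epsilon$ by $4\epsilon$ at the end. Throughout, $\epsilon$ is small enough in terms of $p$ and $q$. The letter $C$ denotes constants that depend only on $q$. The small constant $\kappa\le1/100$ is fixed in Lemma 9, and $C$ does not depend on it.

### Construction

Set

$$
\ell=\epsilon^{p/(2q)}\le\tfrac14,\qquad\gamma=\epsilon/\ell,\qquad T=\lfloor1/(32\gamma^2)\rfloor,\qquad\theta=\frac{\kappa\epsilon}{4T+\ell/\gamma}.
$$

Then $\gamma\ell=\epsilon$, $\ \ell^q=\epsilon^{p/2}$, and $T\asymp\epsilon^{-(2-p/q)}$.

The variable is $z=(x,y)$, where $y\in\mathbb R$ and $x$ consists of $2T$ blocks of dimension $k$. Draw independent unit vectors $u_1,v_1,\dots,u_T,v_T$, each uniform on the unit sphere of its own block. Define

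$$
a_j=\langle u_j,x\rangle/\gamma,\qquad b_j=\langle v_j,x\rangle/\gamma,\qquad b_0=1,\qquad Ec=\gamma\sum_jc_j(u_j+v_j).
$$

**The domain.** Let $P$ be the projection onto the set where every block has norm at most $4\gamma$. Note that $\|Px\|\le1$. Define

$$
\begin{aligned}
\varphi(x)&=\tfrac12\|x\|^2-\tfrac12\|x-Px\|^2+\|x-Px\|^q,\\
\mathcal C&=\Big\{c\in\mathbb R_+^T:\ \sum\nolimits_j(c_j-4)_+\le\ell/\gamma\Big\},\\
\psi(x)&=\min_{c\in\mathcal C}\ \|x-Ec\|^p+\theta\sum\nolimits_jc_j,\\
\Omega&=\{z:\Lambda(z)\le0\},\qquad\Lambda(z)=\psi(x)+\kappa\varphi(x)+y^2-y .
\end{aligned}
$$

Both $\varphi$ and $\psi$ are convex and nonnegative. Only $\psi$ depends on the hidden vectors.

**The objective.** We use five scalar functions, all with Lipschitz derivatives.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-4]$, has slope $1$ on $[-3,3]$, and is constant on $[4,\infty)$.
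- $\Gamma(t)$ equals $0$ for $t\le1$, equals $\frac12(t-1)^2$ on $[1,2]$, and equals $t-\frac32$ for $t\ge2$.
- $\omega$ satisfies $\omega(0)=0$ and $\omega'(t)=\min\{1,(2-t/\epsilon)_+\}$.
- $\chi(y)$ equals $y-y^2$ for $y\le\frac1{20}$, and follows its tangent line afterwards.

We will use the inequalities

$$
\Gamma'(t)^2\le2\Gamma(t)\le(t-1)_+^2,\qquad\Gamma(t)\ge t-\tfrac32 .\tag{D.1}
$$

Define

$$
\begin{aligned}
f(a,b)&=\sum_{j=1}^T\big[-\Psi(b_{j-1})\Phi(a_j)+\Gamma(-a_j-1)\big],\\
R(x)&=\gamma^2\sum_{j=1}^T\Gamma(t_j),\qquad t_j=a_j-\Gamma(b_j)-1,\\
F_0(x)&=\gamma^2f(a,b)-\omega(R(x)),\\
W(z)&=\chi(y)-\kappa\varphi(x),\\
F(z)&=F_0(x)+8\epsilon^{1-p/2}\,W(z).
\end{aligned}
$$

The term $f$ is the gated chain. The term $R$ keeps stage $j$ non-stationary when $a_j$ grows but $b_j$ does not. The term $W$ penalizes moving into the interior of $\Omega$.

**Lemma 8.** *The instance satisfies the domain and non-convex assumptions, with center $z_0=(0,\frac12)$, $\ r=\frac1{10}$ and $D=5$. The constants $\alpha,\beta,L,\mathcal E$ depend only on $q$ and $\kappa$.*

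*Proof.* **Size.** On $\Omega$ we have $y\in[0,1]$ and $\psi(x)\le\frac14$. Thus $x$ lies within $\frac12$ of some $Ec$ with $c\in\mathcal C$. Since $\|Ec\|\le1+\sqrt2\,\ell$, we get $\|x\|\le2$, and the diameter is at most $5$.

On $B(z_0,\frac1{10})$, both $\psi$ and $\kappa\varphi$ are at most $\frac1{10}$, while $y^2-y\le-\frac{24}{100}$. This proves (D1).

**Normals.** Let $s=\mathrm{lmo}(u)$. By Slater's condition, $\Lambda(s)=0$ and $u=-g/\|g\|$ for some $g\in\partial\Lambda(s)$. Since $\Lambda(z_0)=-\frac14$, convexity gives $\|g\|\ge\frac1{20}$.

If $\bar c$ attains the minimum in $\psi(x)$, then every subgradient of $\psi$ at $x$ is a subgradient of $\|\cdot\|^p$ at $x-E\bar c$. On $\Omega$, such a subgradient has norm at most $2$. Hence $\|g\|\le C$.

**Uniform convexity.** Write $n=x-Px$ and $\hat n=\hat x-P\hat x$. The projection inequality $\langle n,P\hat x-Px\rangle\le0$ gives $\langle n,\hat n-n\rangle\ge\langle n,\hat x-x\rangle$. By Lemmas 1 and 2,

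$$
B_\varphi(\hat x,x)\ge\tfrac12\|P\hat x-Px\|^2+c_q\|\hat n-n\|^q\ge\|\hat x-x\|^q/C ,
$$

where the last step uses $\|P\hat x-Px\|\le2$. Including the term $y^2$, we obtain for every $z\in\Omega$

$$
0\ge\Lambda(z)\ge\langle g,z-s\rangle+\kappa\|z-s\|^q/C .
$$

Dividing by $\|g\|$ proves (D2).

**Smoothness of the domain.** Let $p>1$. Keeping $\bar c$ fixed and applying Lemma 1 shows that $\psi$ is differentiable, with $B_\psi(\hat x,x)\le2\|\hat x-x\|^p$. Also,

$$
\nabla\varphi(x)=Px+q\|n\|^{q-2}n
$$

is Lipschitz on bounded sets. Thus $\Lambda(s+e)\le\langle g,e\rangle+C\|e\|^p$ whenever $\|e\|\le1$.

Take $\beta=\max\{1,20C\}$. The condition $\langle u,e\rangle\ge\beta\|e\|^p$ forces $\|e\|\le1$, and then gives $\Lambda(s+e)\le0$. This proves (D3).

**Smoothness of the objective.** Each term of $f$ and $R/\gamma^2$ has bounded and Lipschitz partial derivatives, and each coordinate appears in a bounded number of terms. So $\gamma^2f$ and $R$ have $C$-Lipschitz gradients in $x$, with norms at most $C\gamma\sqrt T\le C$.

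By (D.1), $\|\nabla R\|^2\le4R$. Also, $|\omega''|\le1/\epsilon$, and $\omega''$ vanishes beyond $2\epsilon$. Hence $\omega\circ R$ has a $C$-Lipschitz gradient as well.

Finally, $\nabla W$ is bounded and Lipschitz on $B(z_0,5)$. We may therefore take $L$ and $\mathcal E$ to be constants. ∎

**Lemma 9.** *If $\kappa$ is small enough in terms of $q$, then every $z\in\Omega$ with $b_T\le1$ has $\mathcal G(z)\ge\epsilon/2$.*

*Proof.* **Step 1: a feasible comparison point.** Let $j^*\ge1$ be the first index with $b_{j^*}\le1$. Then $\Psi(b_{j^*-1})=1$. Let $\bar c$ attain the minimum in $\psi(x)$, and put

$$
\nu=\|x-E\bar c\|\le\tfrac12,\qquad e_j=|a_j-\bar c_j|+|b_j-\bar c_j| .
$$

Then $\gamma^2\sum_je_j^2\le2\nu^2$. Since $\chi(y)\ge y-y^2$, feasibility of $z$ gives

$$
W(z)\ge\psi(x)\ge\nu^p\ge\nu^2 .\tag{D.2}
$$

Define

$$
c_j^0=\min\{4,\bar c_j\},\qquad c_j^1=\min\{4,\bar c_j+e_j\},\qquad\hat x=Ec^1+\ell(u_{j^*}+v_{j^*}).
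$$

The coefficient vector of $\hat x$ belongs to $\mathcal C$, so $\psi(\hat x)\le\kappa\epsilon$. Also $\varphi(\hat x)\le3$. Hence there is $\hat y\in[0,\frac1{20}]$ with

$$
\hat y-\hat y^2=\psi(\hat x)+\kappa\varphi(\hat x).
$$

The point $\hat z=(\hat x,\hat y)$ is feasible, and $W(\hat z)=\psi(\hat x)$. Note that

$$
c_j^1\ge\min\{4,\max\{a_j,b_j\}\}.\tag{D.3}
$$

**Step 2: the contribution of $F_0$.** We show that

$$
\langle\nabla F_0(x),x-\hat x\rangle\ge\epsilon-4\epsilon^{1-p/2}\nu^p .\tag{D.4}
$$

First consider the displacement $Ec^1-x$. Every partial derivative of $f$ is nonpositive, and it vanishes when its own coordinate is at least $4$. By (D.3), the derivative of $\gamma^2f$ along this displacement is nonpositive.

The derivative of $R$ along it is

$$
\gamma^2\sum_j\Gamma'(t_j)\Big[(1-\Gamma'(b_j))(c_j^1-a_j)+\Gamma'(b_j)(b_j-a_j)\Big].
$$

If $\Gamma'(b_j)<1$, then $b_j<2$, and (D.3) gives $c_j^1\ge b_j$. So each bracket is at least $b_j-a_j\ge-e_j$.

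By (D.1), $t_j-1\le a_j-b_j\le e_j$, and hence $R\le\nu^2$. By (D.1) and Cauchy–Schwarz, the derivative of $-\omega(R)$ along $Ec^1-x$ is at most

$$
2\,\omega'(R)\sqrt R\,\nu\le2\nu\min\{\nu,\sqrt{2\epsilon}\}\le3\epsilon^{1-p/2}\nu^p .
$$

Next consider the displacement $\ell(u_{j^*}+v_{j^*})$, and write $a=a_{j^*}$. Since $\Gamma(b_{j^*})=\Gamma'(b_{j^*})=0$, the derivative of $F_0$ along it is at most

$$
-\gamma\ell\,\big[\Phi'(a)+\Gamma'(-a-1)+\omega'(R)\,\Gamma'(a-1)\big].
$$

If $R\le\epsilon$, the bracket is at least $1$. Indeed, its three terms cover the cases $|a|\le3$, $\ a\le-3$ and $a\ge3$, respectively.

If $R>\epsilon$, the bracket is nonnegative. In this case $\nu^2>\epsilon$, so $\epsilon\le\epsilon^{1-p/2}\nu^p$.

In both cases the derivative is at most $-\epsilon+\epsilon^{1-p/2}\nu^p$. Adding the two displacements proves (D.4).

**Step 3: the variation of $\varphi$.** Write $\hat x-x=\Delta_1+\Delta_2$, where

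$$
\Delta_1=E(c^1-c^0)+E\bar c-x,\qquad\Delta_2=\ell(u_{j^*}+v_{j^*})-E(\bar c-c^0).
$$

Then $\|\Delta_1\|\le3\nu$, and the norms of the blocks of $\Delta_2$ sum to at most $4\ell$.

Let $I=\langle P\hat x-Px,\hat x-x\rangle$. The blocks of $P\hat x-Px$ have norm at most $8\gamma$. So Lemma 2 gives $I\le3\nu\sqrt I+32\gamma\ell$, and hence $I\le9\nu^2+64\epsilon$.

The points $Ec^0$ and $Ec^1$ are fixed by $P$. Therefore $\|x-Px\|$, $\|\hat x-P\hat x\|$ and $\|\hat x-x\|$ are all at most $C(\nu+\ell)$. It follows that

$$
\begin{aligned}
B_\varphi(\hat x,x)&\le\langle\nabla\varphi(\hat x)-\nabla\varphi(x),\hat x-x\rangle\le I+C(\nu+\ell)^q\le C(\nu^2+\epsilon^{p/2}),\\
|\langle\nabla\varphi(x),\hat x-x\rangle|&\le3\nu+16\gamma\ell+C(\nu+\ell)^q\le C(\nu+\epsilon^{p/2}).
\end{aligned}\tag{D.5}
$$

In particular,

$$
Z:=\psi(\hat x)+\kappa|\varphi(\hat x)-\varphi(x)|\le C\kappa(\nu+\epsilon^{p/2}).
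$$

**Step 4: the contribution of $W$.** On $[0,1]$ we have $\chi'\in[\frac9{10},1]$, and $\chi'$ is $2$-Lipschitz. Hence $|y-\hat y|\le\frac{10}9(W(z)+Z)$, and

$$
B_{-\chi}(\hat y,y)\le\min\big\{\tfrac1{10}|y-\hat y|,\ (y-\hat y)^2\big\}\le\tfrac14W(z)+5Z^2 .
$$

For the last inequality, use the first entry of the minimum if $Z\le W(z)$, and the second otherwise. With (D.2) and (D.5), this gives

$$
\begin{aligned}
\langle\nabla W(z),z-\hat z\rangle&=W(z)-\psi(\hat x)-\kappa B_\varphi(\hat x,x)-B_{-\chi}(\hat y,y)\\
&\ge\tfrac34W(z)-C\kappa(\nu^2+\epsilon^{p/2})\\
&\ge\tfrac12\nu^p-C\kappa\,\epsilon^{p/2},
\end{aligned}
$$

provided that $C\kappa\le\frac1{16}$. We fix $\kappa$ accordingly.

Multiplying by $8\epsilon^{1-p/2}$ and adding (D.4), we conclude that

$$
\mathcal G(z)\ge\langle\nabla F(z),z-\hat z\rangle\ge(1-8C\kappa)\epsilon\ge\epsilon/2 .\qquad\text{∎}
$$

We now introduce truncated instances.

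- Let $F^{(i)}$ be $F$ with $b_j$ replaced by $0$ for $j>i$, and $a_j$ replaced by $0$ for $j>i+1$.
- Let $\psi^{(i)}$ and $\Omega^{(i)}$ be defined as before, with the additional constraint $c_j=0$ for $j>i$.

For $g\ne0$, let $z^*=(x^*,y^*)$ minimize $\langle g,\cdot\rangle$ over $\Omega^{(i)}$. By Slater's condition, the constraint is active at $z^*$, and there are $\mu>0$ and $\zeta\in\partial\psi^{(i)}(x^*)$ with

$$
-g=\mu\big(\zeta+\kappa\nabla\varphi(x^*),\ 2y^*-1\big).\tag{D.6}
$$

As in Lemma 8, $\|\zeta\|\le2$. We choose $\zeta$ by a fixed measurable rule that depends only on $g$ and $(u_j,v_j)_{j\le i}$.

**Lemma 10.**

1. *If $|b_j|<\frac12$ for all $j>i$, and $|a_j|<\frac12$ for all $j>i+1$, then $F=F^{(i)}$ in a neighborhood of $z$.*
2. *If $\gamma\langle u_j+v_j,\zeta\rangle\le\theta$ for all $j>i$, then $z^*$ is the unique minimizer of $\langle g,\cdot\rangle$ over $\Omega$.*

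*Proof.* For part 1, note that $\Psi(b_j)=\Gamma(b_j)=0$ when $|b_j|<\frac12$. Also, $\Gamma(-a_j-1)=\Gamma(t_j)=0$ when $|a_j|<\frac12$. So none of the replaced coordinates affects any term.

For part 2, the convex conjugate of $\psi$ is

$$
\psi^*(\zeta)=(\|\cdot\|^p)^*(\zeta)+\max_{c\in\mathcal C}\sum_jc_j\big(\gamma\langle u_j+v_j,\zeta\rangle-\theta\big).
$$

Setting coordinates to zero preserves membership in $\mathcal C$. The hypothesis therefore implies $\psi^*(\zeta)=(\psi^{(i)})^*(\zeta)$. Since $\psi\le\psi^{(i)}$,

$$
\psi(x^*)+\psi^*(\zeta)\le\psi^{(i)}(x^*)+(\psi^{(i)})^*(\zeta)=\langle\zeta,x^*\rangle .
$$

By the Fenchel–Young inequality, equality holds. Thus $\psi(x^*)=\psi^{(i)}(x^*)$ and $\zeta\in\partial\psi(x^*)$.

So (D.6) is also the optimality condition over $\Omega$. Uniqueness follows from (D2). ∎

### Proof for Theorem 4 and Corollary 2

Let the lmo return $z_0$ on the query $0$. Consider an algorithm with at most $M$ fo calls and at most $T-1$ lmo calls, and fix its random seed. We simulate it against truncated oracles:

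- An fo call made after $i$ lmo calls is answered using $F^{(i)}$.
- The $i$-th lmo call is answered using $\Omega^{(i)}$.

By induction, the simulated history before the $(i+1)$-th lmo call depends only on $(u_j)_{j\le i+1}$ and $(v_j)_{j\le i}$. The vector $\zeta$ of the $i$-th lmo call depends only on $(u_j,v_j)_{j\le i}$.

Each hypothesis of Lemma 10 therefore concerns the inner product of a hidden vector with a vector independent of it. The latter has norm at most $5$ in part 1, and at most $2$ in part 2. The same is true of $v_T$ and the output, unless the output lies outside $B(z_0,5)$ and is infeasible.

Apply Lemma 3 with $t=\min\{\gamma/10,\ \theta/(4\gamma)\}$, and take a union bound over at most $2T(M+T+1)$ inner products. For

$$
k=\lceil Ct^{-2}\ln(TM)\rceil,
$$

with probability at least $9/10$, all hypotheses of Lemma 10 hold, and the output is infeasible or has $|b_T|<\frac12$.

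On this event, the simulated answers are the true answers, so the simulation coincides with the real run. By Lemma 9, the output is infeasible or has gap at least $\epsilon/2$.

The dimension is $2Tk+1\le\mathrm{poly}(1/\epsilon)\ln M$. We average over the seed, translate $z_0$ to the origin, and replace $\epsilon$ by $4\epsilon$. Since $T\asymp\epsilon^{-(2-p/q)}$, Theorem 4 follows. Corollary 2 combines it with Corollary 1. ∎

### Proof for Proposition 1

Let $\gamma=4\epsilon$ and $T=\lfloor1/(64\gamma^2)\rfloor$. Use only the vectors $u_j$, and define $F(x)=\gamma^2f(a,a)$, with $a_0=1$. As in Lemma 8, $L$ and $\mathcal E$ are absolute constants.

Suppose $a_T\le1$, and let $j^*\ge1$ be the first index with $a_{j^*}\le1$. All partial derivatives of $a\mapsto f(a,a)$ are nonpositive. The $j$-th vanishes when $a_j\ge4$, and the one at $j^*$ is at most $-1$. The point

$$
\hat x=\gamma\sum_j\min\{4,(a_j)_+\}\,u_j+\tfrac12u_{j^*}
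$$

lies in the unit ball. It satisfies $\langle\nabla F(x),x-\hat x\rangle\ge\gamma/2>\epsilon$, so $x$ is not an $\epsilon$-solution.

Now simulate the algorithm, answering its $i$-th fo call with the first $i$ terms of the sum. That query is independent of $u_i,\dots,u_T$. Whenever $|a_j|<\frac12$ for all $j\ge i$, the omitted terms vanish in a neighborhood of it.

By Lemma 3 and a union bound, we may take $k=\mathrm{poly}(1/\epsilon)$ so that, after fewer than $T$ calls, the following holds with probability at least $9/10$: the simulation is exact, and the output is infeasible or has $|a_T|<\frac12$. Since $T\asymp\epsilon^{-2}$, the proposition follows. ∎
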